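# Dominating Estimators for Minimum-Variance Portfolios under Serially Dependent Normal Variance Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Frahm and Memmel (2010) showed that two shrinkage estimators dominate the sample minimum-variance portfolio when returns are independent and normal. We construct an explicit estimator that dominates the better of the two, for all $d\ge4$ assets and $n\ge d+2$ observations. We then show that this improvement, and their dominance over the plug-in portfolio, persist with unchanged constants in a much larger model. Returns may be normal variance mixtures with an unknown volatility and autocorrelation structure that is common to all assets and independent of the normal innovations. Any affine equivariant scatter estimator may replace the sample covariance matrix. The inequalities are strict whenever the plug-in portfolio has finite expected loss. For independent normal returns, the sample covariance matrix and $n/d\to q\in(1,\infty)$, the new estimator attains the limiting loss of the best shrinkage weight.

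**JEL classification:** C13, G11.

**Keywords:** Affine equivariance, Heavy tails, Minimum-variance portfolio, Serial dependence, Shrinkage estimator.

## 1 Motivation

The minimum-variance portfolio (MVP) is usually estimated by inserting the sample covariance matrix into its formula. Frahm and Memmel (2010, Theorems 2 and 4) improve this traditional estimator by moving it towards a reference portfolio. For independent normal returns, their simple shrinkage estimator has a smaller expected loss than the traditional one, and their modified (truncated) estimator is better still. The corresponding regression problem goes back to Stein (1960). Baranchik (1973) proved dominance for the regression version of the simple estimator, and Takada (1979) gave a family of dominating estimators.

Later work shows that these rules shrink too little. Dicker (2011, 2013) proves that Baranchik's estimator is asymptotically suboptimal when $d$ is proportional to $n$. His adaptive estimator attains the oracle risk asymptotically. It also improves on least squares if $d$ and $n$ are large enough and $d/n$ stays away from 0 and 1. Bodnar et al. (2018) obtain the asymptotically optimal weight for the MVP under moment conditions. Neither result compares the new rule with the old one at a given sample size.

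Normality is a second concern. Kan and Lassance (2024) show that fat tails call for different portfolio combination rules, and Fonseca (2026) studies convergence rates of the sample MVP under heavy tails. Classical robustness results for Stein estimation, such as Srivastava and Bilodeau (1989), let the whole sample share one mixing variable. Such a variable cancels from the portfolio weights, so these results do not cover even independent $t$-distributed returns.

The present results go beyond this literature in three respects:

- (i) the modified estimator of Frahm and Memmel is itself *dominated* in small samples,
- (ii) returns may be *heavy-tailed and serially dependent*, and
- (iii) *any affine equivariant* scatter estimator may be used.

**ad i.** It suffices to multiply the odds $\kappa/(1-\kappa)$ of their shrinkage weight by $(n-3)/(n-d-1)$. Under their assumptions we determine exactly which multipliers above 1 give a uniform improvement. The large-sample limit of the new weight is that of Dicker and of Bodnar et al. What is new is the dominance for every $d\ge4$ and $n\ge d+2$.

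**ad ii.** We allow any volatility and autocorrelation structure that is common to all assets and independent of the normal innovations. The investor need not know or estimate it.

**ad iii.** The same formulas improve portfolios built from robust scatter estimators. For Tyler's estimator with known center, they do so under every elliptical law without an atom at the center.

In the larger model the covariance estimate is a mixture of Wishart matrices. Within each component the plug-in portfolio is biased and the loss uses the wrong metric. A mismatch of metrics can destroy Stein dominance (Huber and Leeb, 2013). Our main tool is an inequality showing that the two distortions do no harm once they are averaged over rotations.

## 2 Preliminaries

### 2.1 Notation and Assumptions

Let $\mathbf R$ be the $n\times d$ matrix whose rows are the return vectors $R_1',\dots,R_n'$, and let $\mathbf 1$ be a vector of ones.

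- **A1.** $\mathbf R=\mathbf 1\mu'+CZ\Sigma^{1/2}$, where $\Sigma$ is positive definite and $Z$ has independent standard normal entries. The $n\times n$ matrix $C$ is random, nonsingular and independent of $Z$. The parameters $\mu,\Sigma$ and the law of $C$ are unknown.
- **A2.** $\hat\Sigma=G(\mathbf R)$, where $G$ is measurable, $G(\mathbf X)$ is positive definite for almost every $\mathbf X$, and $G(\mathbf 1v'+\mathbf XB)=B'G(\mathbf X)B$ for all $v\in\mathbb R^d$ and nonsingular $B$.
- **A3.** $d\ge4$ and $n\ge d+2$.

A diagonal $C$ with independent entries gives normal variance mixtures, such as the multivariate $t$-distribution. Dependent diagonal entries give stochastic volatility, and a non-diagonal $C$ adds autocorrelation. The *classical setting* is that of Frahm and Memmel: $C=I_n$, and $\hat\Sigma$ is the sample covariance matrix.

A portfolio is a vector $v$ with $v'\mathbf 1=1$. The MVP and its plug-in estimator are
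$$w=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad \hat w_T=\frac{\hat\Sigma^{-1}\mathbf 1}{\mathbf 1'\hat\Sigma^{-1}\mathbf 1}.$$
With $\sigma^2=w'\Sigma w$, the relative loss of $v$ is
$$\tau(v)=\frac{v'\Sigma v-\sigma^2}{\sigma^2}=\frac{(v-w)'\Sigma(v-w)}{\sigma^2}.$$
We fix a non-stochastic reference portfolio $w_R$ and write $\tau_R=\tau(w_R)$, $\tau_T=\tau(\hat w_T)$, and so on. Finally,
$$\hat w(\kappa)=\kappa w_R+(1-\kappa)\hat w_T,\qquad \hat\tau_R=\frac{w_R'\hat\Sigma w_R}{\hat w_T'\hat\Sigma\hat w_T}-1 .$$

### 2.2 Important Theorems

We work with the following *canonical model*. Let $p\ge3$, $m\ge p+2$, $k\ge1$ and $b\in\mathbb R^p$, and let $\Omega$ be positive definite. Suppose that
$$W\sim W_p(\Omega,m),\qquad X\mid W\sim\mathcal N_p(b,W^{-1}),\qquad s\sim\chi^2_k .$$
Let $\theta$ be uniform on a sphere about the origin, possibly of radius zero, and let $(W,X)$, $s$ and $\theta$ be independent. Put
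$$Y=X-\theta,\qquad \hat\tau=\frac{Y'WY}{s},\qquad \nu=m-p-1,\qquad a=\frac{p-1}{\nu},\qquad c=\frac{p-2}{k+2}.$$

**Lemma 1**

*Assume A1 to A3 and condition on $C$. Take $p=d-1$, $m=n-1$, $k=n-d$ and $\|\theta\|^2=\tau_R$. There is a mixture of canonical models over $(b,\Omega)$ under which $\hat\tau$ and the polynomial $\kappa\mapsto\|X-\kappa Y\|^2$ have the same joint law as $\hat\tau_R$ and $\kappa\mapsto\tau(\hat w(\kappa))$. In the classical setting one can take $(b,\Omega)=(0,I_p)$.*

All proofs are collected in the appendix. The dominance results rest on the next inequality.

**Theorem 1**

*In the canonical model let $0\le\beta\le a$, and suppose that $2\beta\le1+a$ or $(b,\Omega)=(0,I_p)$. Let $\phi\ge0$ be bounded and nondecreasing on $(0,\infty)$. If $\beta>0$, assume also that $\phi$ vanishes near zero. Then*
$$E\left\{\frac{\phi(\hat\tau)}{\hat\tau}\,Y'X\right\}\ \ge\ c\,E\left\{\frac{\phi(\hat\tau)}{\hat\tau^2}\left(\|Y\|^2-\beta\,\theta'Y\right)\right\}.\tag{1}$$

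For $b=0$, $\Omega=I_p$, $\beta=0$ and constant $\phi$, this is the inequality behind Theorem 1 of Frahm and Memmel. Arbitrary $(b,\Omega)$ accounts for the larger model, and the term in $\beta$ permits stronger shrinkage.

### 2.3 Out-of-Sample Variance

Suppose a future return vector is independent of the sample and has covariance matrix proportional to $\Sigma$. The expected conditional variance of an estimated portfolio $\hat v$ is then proportional to $1+E\{\tau(\hat v)\}$. This is the criterion of Frahm and Memmel. Like them, we leave aside the variance of the conditional mean.

Since A1 imposes no moments, expected losses take values in $[0,\infty]$. The following condition ensures that they are finite.

**Lemma 2**

*Assume A1 to A3 and let $\hat\Sigma$ be the sample covariance matrix. If the condition number of $CC'$ has finite mean, then $E(\tau_T)<\infty$.*

This covers every non-stochastic $C$, log-normal stochastic volatility, and independent $t$-distributed returns with more than two degrees of freedom.

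## 3 The Dominant Estimators

### 3.1 Small-Sample Properties

With the values in Lemma 1, the constants become
$$a=\frac{d-2}{n-d-1},\qquad c=\frac{d-3}{n-d+2}.\tag{2}$$
The estimators of Frahm and Memmel are $\hat w_S=\hat w(\kappa_S)$ and $\hat w_M=\hat w(\kappa_M)$, where $\kappa_S=c/\hat\tau_R$ and $\kappa_M=\min\{\kappa_S,1\}$.

**Theorem 2**

*Assume A1 to A3. Let $\phi$ be nondecreasing with $0\le\phi\le2c$, and put $\hat w_\phi=\hat w(\phi(\hat\tau_R)/\hat\tau_R)$. Then*
$$E(\tau_\phi)+E\left[\frac{\phi(\hat\tau_R)\{2c-\phi(\hat\tau_R)\}}{\hat\tau_R^2}\cdot\frac{(\hat w_T-w_R)'\Sigma(\hat w_T-w_R)}{\sigma^2}\right]\le E(\tau_T).\tag{3}$$
*In particular, if $E(\tau_T)<\infty$, then $E(\tau_S)<E(\tau_T)$ and $E(\tau_M)<E(\tau_T)$.*

Thus the whole range of shrinkage constants known from the normal case remains available.

To improve on $\hat w_M$, we multiply the odds of its weight by $1+\alpha$:
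$$\kappa_\alpha=\frac{(1+\alpha)\kappa_M}{1+\alpha\kappa_M},\qquad \hat w_\alpha=\hat w(\kappa_\alpha),\qquad \alpha>0 .$$
The proposed estimator $\hat w_*=\hat w(\kappa_*)$ corresponds to $\alpha=a$, that is,
$$\kappa_*=\frac{(n-3)\,\kappa_M}{n-d-1+(d-2)\,\kappa_M}.$$

**Theorem 3**

*Assume A1 to A3.*

*(i) If $0<\alpha\le\min\{2a,1+a\}$, then $E(\tau_\alpha)\le E(\tau_M)$, strictly so if $E(\tau_M)<\infty$. In particular, whenever $E(\tau_T)<\infty$,*
$$E(\tau_*)<E(\tau_M)<E(\tau_T).$$

*(ii) In the classical setting, $\hat w_\alpha$ dominates $\hat w_M$ if and only if $\alpha\le2a$. More precisely, $E(\tau_\alpha)<E(\tau_M)$ for every $\Sigma$ if $0<\alpha\le2a$. If $\alpha>2a$, then $E(\tau_\alpha)>E(\tau_M)$ for all sufficiently large $\tau_R$.*

### 3.2 Large-Sample Properties

The gain does not disappear in large asset universes. In the classical setting, fix $\tau_R$ and let $n,d\to\infty$ with $n/d\to q\in(1,\infty)$. Frahm and Memmel (2010, Theorem 7) show that
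$$\tau_T\xrightarrow{p}\frac1{q-1},\qquad \kappa_M\xrightarrow{p}\frac1{1+q\tau_R},\qquad \tau_M\xrightarrow{p}\frac{\tau_R+q^2\tau_R^2/(q-1)}{(1+q\tau_R)^2}.\tag{4}$$

**Theorem 4**

*In the classical setting, with $\tau_R$ fixed, $n,d\to\infty$ and $n/d\to q\in(1,\infty)$, both $\tau_*$ and $\min_\kappa\tau(\hat w(\kappa))$ converge in probability to*
$$\frac{\tau_R}{1+(q-1)\tau_R}.$$

This is the oracle limit found by Dicker (2011, 2013) and Bodnar et al. (2018). It never exceeds $\tau_R$. For $\tau_R>0$ the limit of $\tau_M$ instead diverges as $q\downarrow1$. Table 1 gives some values.

| $q$ | $\tau_R$ | $\hat w_T$ | $\hat w_M$ | $\hat w_*$ |
|---|---|---|---|---|
| 2 | 0.5 | 1 | 0.375 | 0.333 |
| 1.25 | 1 | 4 | 1.432 | 0.800 |
| 1.1 | 1 | 10 | 2.971 | 0.909 |

Table 1: Limiting relative losses in the classical setting.

### 3.3 Robust Covariance Matrix Estimation

Theorems 2 and 3 cannot hold for all elliptical laws and all $G$ simultaneously. If the returns are spread over a fixed ellipsoid and $n$ is large, the quadric through the data reveals $\Sigma$ up to scale. The resulting equivariant plug-in portfolio has zero loss.

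For Tyler's estimator, however, the radial distribution is irrelevant. With known center $\mu$, it solves
$$\hat\Sigma=\frac dn\sum_{t=1}^n\frac{(R_t-\mu)(R_t-\mu)'}{(R_t-\mu)'\hat\Sigma^{-1}(R_t-\mu)}.$$
If $n>d$ and any $d$ of the centered observations are linearly independent, a positive-definite solution exists and is unique up to scale (Tyler, 1987; Kent and Tyler, 1988).

**Theorem 5**

*Let $d\ge4$, $n\ge d+1$ and $R_t=\mu+\xi_t\Sigma^{1/2}U_t$, where $\mu$ is known and the $U_t$ are independent and uniform on the unit sphere. The nonzero random scalars $\xi_t$ may depend arbitrarily on each other and on the $U_t$. If $\hat\Sigma$ is Tyler's estimator, the conclusions of Theorems 2 and 3(i) hold with $n$ replaced by $n+1$ in $a$, $c$ and $\kappa_*$.*

This model admits a common volatility factor that reacts to past returns, as in scalar GARCH models.

## 4 Conclusion

A simple adjustment of the Frahm–Memmel weight lowers the expected loss for every $d\ge4$ and $n\ge d+2$. In the classical setting it also reaches the large-sample oracle limit. The small-sample ranking of the adjusted, modified and plug-in portfolios holds under A1 for every affine equivariant scatter estimator, and it is strict when the plug-in loss has finite mean. We have not settled whether the ranking holds for the sample covariance matrix under elliptical laws that are not normal variance mixtures.

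## Appendix

For $\lambda\ge0$ and $j=0,1,\dots$ define the negative binomial weights
$$\pi_j(\lambda)=\frac{(m/2)_j}{j!}\,\lambda^j(1+\lambda)^{-j-m/2},$$
where $(\cdot)_j$ is the rising factorial, and put $\pi_{-1}=0$. A dot denotes differentiation with respect to $\lambda$. Direct calculation gives
$$(m+2j-2)\,\lambda\,\pi_{j-1}=2j(1+\lambda)\,\pi_j,\tag{5}$$
$$2\lambda\dot\pi_j=\frac{2j-m\lambda}{1+\lambda}\,\pi_j=2j\pi_j-2(j+1)\pi_{j+1}.\tag{6}$$
For a bounded sequence $(e_j)$ we write $\bar e(\lambda)=\sum_j\pi_j(\lambda)e_j$. This is $(1+\lambda)^{-m/2}$ times a convergent power series in $\lambda/(1+\lambda)$, so it can be differentiated termwise on $[0,\infty)$.

We also use the operator $\mathcal LF=pF+2\lambda\dot F$. For $x\in\mathbb R^p$ we put $\lambda=\|x\|^2$ and $P=xx'/\lambda$. If $x=0$, then $P$ is any orthogonal projection of rank one.

The first lemma uses the Poisson mixture method familiar from Baranchik (1973).

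**Lemma 3**

*Let $V\sim W_p(I,m)$ and $y\mid V\sim\mathcal N_p(x,V^{-1})$, and let $s\sim\chi_k^2$ be independent of $(V,y)$. Put $\hat\tau=y'Vy/s$. For measurable $\psi\ge0$ define $\psi_j=E\,\psi(\chi^2_{p+2j+2}/\chi^2_k)$, with independent numerator and denominator. If $\psi(t)/(1+t^{-2})$ is bounded, then*
$$E\{\psi(\hat\tau)yy'\}=\sum_j\pi_j\psi_jA_j,\qquad A_j=\frac{I-P}{\nu}+(1+\lambda)\frac{1+a+2j}{m+2j-2}\,P .$$
*If $\psi(t)/(1+t^{-1})$ is bounded, then also $E\{\psi(\hat\tau)y\}=\bar\psi(\lambda)\,x$.*

Proof: The growth conditions give integrability because $p\ge3$ and $m\ge p+2$. Rotate so that $P$ projects on the first axis. Given $V$, let $J$ be Poisson with mean $\lambda V_{11}/2$. Apply the noncentral $\chi^2$ moment identities (Judge and Bock, 1978, pp. 321–322) to $V^{1/2}y$. They give
$$E(\psi y\mid V)=x\,E(\psi_J\mid V),\qquad E(\psi yy'\mid V)=V^{-1}E(\psi_J\mid V)+xx'E(\psi_{J+1}\mid V).$$
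Since $V_{11}\sim\chi^2_m$, the law of $J$ is $(\pi_j)$. Given $J=j$ we have $V_{11}\sim\chi^2_{m+2j}/(1+\lambda)$, so $E(1/V_{11}\mid J=j)=(1+\lambda)/(m+2j-2)$.

Given $V_{11}$, the vector $V_{21}/V_{11}$ is $\mathcal N_{p-1}(0,I/V_{11})$. The Schur complement of $V_{11}$ is an independent $W_{p-1}(I,m-1)$ matrix, whose inverse has mean $I/\nu$. Block inversion therefore yields
$$E(V^{-1}\mid V_{11})=\frac{I-P}{\nu}+\frac{1+a}{V_{11}}\,P .$$
Finally, (5) shows that $\lambda E(\psi_{J+1})=(1+\lambda)\sum_j\pi_j\psi_j\,2j/(m+2j-2)$. Adding the terms proves the lemma. Q.E.D.

The next lemma controls the bias and the mismatch of metrics together. Its proof pairs the two ends of each chord of an ellipsoid, as in Newton's shell theorem.

**Lemma 4**

*Let $H$ be positive definite and $x_0\in\mathbb R^p$. Let $x$ be a bounded random vector such that $H^{1/2}(x-x_0)$ is spherically symmetric. Put $D(x)=\operatorname{tr}\{H(I-pP)\}/(p-1)$. If $\Gamma,\Psi\in C^1[0,\infty)$ satisfy $0\le\mathcal L\Gamma\le\lambda\,\mathcal L\Psi$, then*
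$$E\{\Gamma(\lambda)D(x)+\Psi(\lambda)\,x_0'Hx\}\ge0 .$$

Proof: The hypothesis forces $\Gamma(0)=0$, so the integrand is continuous in $x$. We may add to $x$ an independent vector $\varepsilon H^{-1/2}\eta$, with $\eta$ uniform on the unit ball, and let $\varepsilon\to0$ at the end. Hence we may assume that $x$ has a bounded, compactly supported density $f$ which is a function of $(x-x_0)'H(x-x_0)$.

*Step 1: one line.* For a unit vector $v$ and any $z$, the function $\rho\mapsto f(z+\rho v)$ is symmetric about $\rho_0=v'H(x_0-z)/v'Hv$. If $g$ is odd and nondecreasing, then
$$\int g(\rho)f(z+\rho v)\,d\rho=\int_0^\infty\{g(r+\rho_0)-g(r-\rho_0)\}\,f(z+(\rho_0+r)v)\,dr .$$
The right side is zero or has the sign of $\rho_0$. Thus
$$v'H(x_0-z)\int g(\rho)f(z+\rho v)\,d\rho\ge0.\tag{7}$$

*Step 2: all lines.* Let $B_p$ be the value of the beta function at $((p-1)/2,1/2)$, and put
$$\gamma(\ell)=\tfrac12B_p\,\ell^{-1/2}\mathcal L\Gamma(\ell).$$
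This function is nonnegative and bounded on bounded intervals. Decompose $x=z+\rho v$ with $\rho=v'x$. Take $g=\operatorname{sgn}$ in (7), multiply by $\gamma(\|z\|^2)$, and integrate over $z\perp v$. This gives
$$E\{\operatorname{sgn}(\rho)\,\gamma(\|z\|^2)\,v'H(x_0-z)\}\ge0.\tag{8}$$

We now average over a uniform $v$ with $x$ fixed, and denote this average by $E_v$. The ratio $\|z\|^2/\lambda$ is beta distributed with parameters $(p-1)/2$ and $1/2$. Also, every $F\in C^1[0,\infty)$ satisfies
$$F(\lambda)=\tfrac12\lambda^{-p/2}\int_0^\lambda\ell^{p/2-1}\mathcal LF(\ell)\,d\ell .$$
Consequently $E_v\{|\rho|\gamma(\|z\|^2)\|z\|^2\}=\lambda\Gamma(\lambda)$ and $E_v\{|\rho|\gamma(\|z\|^2)\}=\lambda\Psi_1(\lambda)$, where
$$\Psi_1(\lambda)=\tfrac12\lambda^{-p/2}\int_0^\lambda\ell^{p/2-2}\mathcal L\Gamma(\ell)\,d\ell .$$

By symmetry about the axis through $x$, we have $E_v\{\operatorname{sgn}(\rho)\gamma\,v\}=\Psi_1(\lambda)x$. For the same reason, $Q=E_v\{\operatorname{sgn}(\rho)\gamma\,zv'\}$ is a linear combination of $I$ and $P$. Since $\operatorname{tr}Q=0$ and $x'Qx=\lambda\Gamma(\lambda)$, it equals $-\Gamma(\lambda)(I-pP)/(p-1)$. So the average of (8) reads
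$$E\{\Gamma(\lambda)D(x)+\Psi_1(\lambda)\,x_0'Hx\}\ge0.\tag{9}$$

*Step 3: lines through the origin.* Put $\Psi_2=\Psi-\Psi_1$. Because $\mathcal L\Psi\ge\mathcal L\Gamma/\lambda$, the function $\lambda^{p/2}\Psi_2(\lambda)$ is nonnegative and nondecreasing. Hence $g(\rho)=\operatorname{sgn}(\rho)|\rho|^p\Psi_2(\rho^2)$ is odd and nondecreasing. Polar coordinates and (7) with $z=0$ give
$$E\{\Psi_2(\lambda)\,x_0'Hx\}=\tfrac12\int_{\|v\|=1}v'Hx_0\int g(\rho)f(\rho v)\,d\rho\,dv\ge0 .$$
Adding (9) completes the proof. Q.E.D.

### Proof of Lemma 1

Let the columns of $K_1$ be a $\Sigma$-orthonormal basis of $\{v:v'\mathbf 1=0\}$, and put $K=[w/\sigma,\ K_1]$. Since $\Sigma w=\sigma^2\mathbf 1$, we have $K'\Sigma K=I$. Thus $\Sigma^{1/2}K$ is orthogonal. By A2, the matrix $M=K'\hat\Sigma K$ has the law of $G(CZ)$, and this law is invariant under orthogonal conjugation.

Each portfolio has the form $v=w+\sigma K_1z$ with $z\in\mathbb R^p$. Partition $M$ after its first row and column. Then
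$$\tau(v)=\|z\|^2,\qquad v'\hat\Sigma v=\sigma^2\{M_{11\cdot2}+(z-X)'M_{22}(z-X)\},$$
where $X=-M_{22}^{-1}M_{21}$ and $M_{11\cdot2}=M_{11}-M_{12}M_{22}^{-1}M_{21}$. So $\hat w_T$ has coordinates $X$. Let $\theta$ be the coordinates of $w_R$ and $Y=X-\theta$. Then
$$\|\theta\|^2=\tau_R,\qquad \tau(\hat w(\kappa))=\|X-\kappa Y\|^2,\qquad \hat\tau_R=Y'M_{22}Y/M_{11\cdot2}.$$
By the invariance of $M$, the joint law of these quantities is unchanged when $\theta$ is rotated. We may therefore take $\theta$ uniform on its sphere and independent of $M$.

Next we represent $M$ as a Wishart mixture. Let $\Pi=I-\mathbf 1\mathbf 1'/n$. The matrix $\Pi C$ has rank $m$, so $\Pi C=C_1O$, where $O$ is $m\times n$ with orthonormal rows. By A2, $G(CZ)=G(C_1Z_1)$, where $Z_1=OZ$ is an $m\times d$ standard normal matrix.

In the polar decomposition $Z_1=UV^{1/2}$, the factor $U$ is uniform among matrices with orthonormal columns and is independent of $V\sim W_d(I,m)$. Put $N=G(C_1U)$. Then $G(C_1Z_1)=V^{1/2}NV^{1/2}$. The matrix $N$ is almost surely positive definite, orthogonally invariant and independent of $V$.

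We now use the classical commutativity of orthogonally invariant convolution. The matrices $V^{1/2}NV^{1/2}$ and $N^{1/2}VN^{1/2}$ have the same eigenvalues, and both have orthogonally invariant laws. Hence they have the same law, and we may assume that $M\mid N\sim W_d(N,m)$.

Finally, put
$$W=\frac{M_{22}}{N_{11\cdot2}},\qquad s=\frac{M_{11\cdot2}}{N_{11\cdot2}},\qquad \Omega=\frac{N_{22}}{N_{11\cdot2}},\qquad b=-N_{22}^{-1}N_{21}.$$
Given $N$, the partition theorem for Wishart matrices (Muirhead, 1982, Theorem 3.2.10) says that $W\sim W_p(\Omega,m)$, that $X\mid W\sim\mathcal N_p(b,W^{-1})$, and that $s\sim\chi^2_{m-p}$ is independent of $(W,X)$. This is the canonical model. In the classical setting $N=I/n$. Q.E.D.

### Proof of Theorem 1

Put $H=\Omega^{-1}$, $x_0=\Omega^{1/2}b$, $x=\Omega^{1/2}(b-\theta)$, $y=\Omega^{1/2}Y$ and $V=\Omega^{-1/2}W\Omega^{-1/2}$. Given $\theta$, Lemma 3 applies. Moreover,
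$$\|Y\|^2=y'Hy,\qquad \theta'Y=(x_0-x)'Hy,\qquad Y'X=\|Y\|^2+\theta'Y .$$
Let $(e_j)$ and $(g_j)$ be the bounded sequences that Lemma 3 assigns to $\phi(t)/t$ and $c\phi(t)/t^2$. Given $\theta$, the left side of (1) minus the right side equals
$$\Delta=\sum_j\pi_j(e_j-g_j)\operatorname{tr}(HA_j)-(\bar e+\beta\bar g)(x-x_0)'Hx.\tag{10}$$
We must show that $E(\Delta)\ge0$.

*Step 1: comparing the sequences.* Write $i=p+2j$ and $\Phi(i,l)=E\,\phi(\chi^2_i/\chi^2_l)$, which is nondecreasing in $i$ and nonincreasing in $l$. The identity $E\{\chi^2_lF(\chi^2_l)\}=l\,EF(\chi^2_{l+2})$ gives
$$e_j=\frac ki\,\Phi(i,k+2),\qquad g_j=\frac{k(p-2)}{i(i-2)}\,\Phi(i-2,k+4).$$
Define $h_0=0$, $h_j=2j\,e_{j-1}/i$ for $j\ge1$, and $f_j=e_j-h_j$. Then
$$f_j=\frac ki\{\Phi(i,k+2)-\Phi(i-2,k+2)\}+\frac{k(p-2)}{i(i-2)}\,\Phi(i-2,k+2).\tag{11}$$
Hence $f_j\ge g_j\ge0$. It follows that $e_j-g_j\ge h_j$ and $a\bar f-\beta\bar g\ge0$.

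*Step 2: a lower bound for $\Delta$.* Since $a(m-2)=(p-1)(1+a)$,
$$\frac{1+a+2j}{m+2j-2}=(1+a)\frac{p+2j}{m+2j-2}-a .$$
Together with (5), this yields
$$\begin{aligned}\sum_j\pi_jh_jA_j&=\frac{\bar h}{\nu}(I-P)+\{(1+a)\lambda\bar e-a(1+\lambda)\bar h\}P\\&=\frac{\bar h}{\nu}(I-pP)+(\bar e+a\bar f)\,xx'.\end{aligned}\tag{12}$$
The matrices $A_j$ are positive definite, so (10), (12) and Step 1 give
$$\Delta\ge a\bar h\,D(x)+(a\bar f-\beta\bar g)\,x'Hx+(\bar e+\beta\bar g)\,x_0'Hx .$$
Now $x'Hx+\lambda D(x)=(\lambda\operatorname{tr}H-x'Hx)/(p-1)\ge0$. Therefore
$$\Delta\ge\Gamma(\lambda)D(x)+\Psi(\lambda)\,x_0'Hx,$$
where
$$\Gamma=a(\bar h-\lambda\bar f)+\beta\lambda\bar g,\qquad \Psi=\bar e+\beta\bar g .$$
If $(b,\Omega)=(0,I)$, this lower bound is zero and the proof is finished. Otherwise $2\beta\le1+a$. Since $H^{1/2}(x-x_0)=-\theta$ is spherically symmetric, it remains to check the differential inequalities of Lemma 4.

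*Step 3: the differential inequalities.* The last expression in (6) gives
$$\mathcal L\bar e=\sum_j\pi_j\{(p+2j)e_j-2je_{j-1}\}=\sum_j\pi_j(p+2j)f_j\ge p\bar f.\tag{13}$$
The middle expression in (6) gives $\sum_j2j\pi_jf_j=m\lambda\bar f+2\lambda(1+\lambda)\dot{\bar f}$. Thus
$$\mathcal L(\bar h-\lambda\bar f)=\mathcal L\bar e-\mathcal L\{(1+\lambda)\bar f\}=(m-p-2)\lambda\bar f=(\nu-1)\lambda\bar f,$$
and so
$$\mathcal L\Gamma=\lambda\{a(\nu-1)\bar f+\beta(2\bar g+\mathcal L\bar g)\}.$$
By (6), $2\lambda\dot\pi_j\ge-m\pi_j$. Hence $2\bar g+\mathcal L\bar g\ge-(\nu-1)\bar g$, and
$$\mathcal L\Gamma\ge\lambda(\nu-1)(a\bar f-\beta\bar g)\ge0 .$$
Finally, (13) and $p-a(\nu-1)=1+a$ give
$$\lambda\mathcal L\Psi-\mathcal L\Gamma=\lambda\{\mathcal L\bar e-a(\nu-1)\bar f-2\beta\bar g\}\ge\lambda\{(1+a)\bar f-2\beta\bar g\}\ge0 .$$
Lemma 4 now shows that $E(\Delta)\ge0$. Q.E.D.

### Proof of Lemma 2

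Condition on $C$ and use the notation from the proof of Lemma 1. We may take $M=Z_1'C_1'C_1Z_1/n$. Write $Z_1=[z_0,\ Z_2]$. The vector $X$ minimizes $\|C_1(z_0+Z_2X)\|$, so $\|C_1Z_2X\|\le\|C_1z_0\|$. The eigenvalues of $C_1'C_1$ are the nonzero eigenvalues of $\Pi CC'\Pi$, which lie between the extreme eigenvalues of $CC'$. Hence
$$\|X\|^2\le\operatorname{cond}(CC')\,\|z_0\|^2\operatorname{tr}\{(Z_2'Z_2)^{-1}\},$$
and $E(\tau_T)\le E\{\operatorname{cond}(CC')\}\,mp/\nu$. Q.E.D.

### Proof of Theorem 2

In the canonical model let $\kappa=\phi(\hat\tau)/\hat\tau$. All expectations below are finite by Lemma 3. Theorem 1 with $\beta=0$ gives
$$E\|X\|^2-E\|X-\kappa Y\|^2=2E(\kappa Y'X)-E(\kappa^2\|Y\|^2)\ge E\left\{\frac{\phi(2c-\phi)}{\hat\tau^2}\|Y\|^2\right\}.$$
Move $E\|X-\kappa Y\|^2$ to the right side, so that all terms are nonnegative. Integrating over $(b,\Omega)$ and $C$ by Lemma 1 gives (3).

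The estimators $\hat w_S$ and $\hat w_M$ correspond to $\phi(t)=c$ and $\phi(t)=\min\{t,c\}$. For both, the second term in (3) is positive. Q.E.D.

### Proof of Theorem 3

For $\beta\ge0$ define
$$r_\beta(t)=\frac{c(1+\beta)}{t+c\beta}=1-\frac{t-c}{t+c\beta}.$$
Then $\kappa_M=\min\{r_0(\hat\tau_R),1\}$ and $\kappa_\alpha=\min\{r_\alpha(\hat\tau_R),1\}$. Their difference is $\kappa_\alpha-\kappa_M=\delta(\hat\tau_R)$, where
$$\delta(t)=\frac{c\alpha\,(t-c)^+}{t\,(t+c\alpha)}.$$
In the canonical model, with all functions evaluated at $\hat\tau$,
$$\|X-\kappa_MY\|^2-\|X-\kappa_\alpha Y\|^2=2\delta\,Y'X-\delta\,(r_0+r_\alpha)\|Y\|^2.\tag{14}$$

*Dominance.* Apply Theorem 1 with $\beta=\alpha/2$ and
$$\phi(t)=\frac{t^2\delta(t)}{t+c\beta}=c\alpha\cdot\frac{(t-c)^+}{t+c\alpha}\cdot\frac{t}{t+c\beta}.$$
This function is bounded and nondecreasing, and it vanishes on $(0,c]$. The conditions on $\beta$ hold in part (i). They also hold in the classical setting whenever $\alpha\le2a$.

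After substituting $\theta'Y=Y'X-\|Y\|^2$, inequality (1) becomes
$$E(\delta\,Y'X)\ge E(\delta\,r_{\alpha/2}\|Y\|^2).$$
So the expectation of (14) is at least
$$E\{\delta\,(2r_{\alpha/2}-r_0-r_\alpha)\|Y\|^2\}.$$
This is positive, because $\beta\mapsto r_\beta(t)$ is strictly concave for $t>c$ and the event $\hat\tau>c$ has positive probability. Integrating by Lemma 1 gives $E(\tau_\alpha)\le E(\tau_M)$, strictly so if $E(\tau_M)<\infty$. Together with Theorem 2, this proves (i) and the dominance statement in (ii).

*Failure for $\alpha>2a$.* In the classical setting $H=I$, $x_0=0$ and $\lambda=\tau_R$. Now let $e_j,h_j,f_j$ be the sequences from the proof of Theorem 1 for $\phi(t)=t\delta(t)$. Let $(l_j)$ be the sequence that Lemma 3 assigns to $\delta\,(r_0+r_\alpha)$. Taking traces in (12) gives
$$E(\delta\,Y'X)=\sum_j\pi_jf_j(\operatorname{tr}A_j+a\lambda).$$
By (14), therefore,
$$E(\tau_M)-E(\tau_\alpha)=\sum_j\pi_j\{2a\lambda f_j-(l_j-2f_j)\operatorname{tr}A_j\}.\tag{15}$$

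Put $L=k(p-2)c\alpha$ and $i=p+2j$. The function $\phi$ is Lipschitz, tends to $c\alpha$, and has derivative at most a constant times $t^{-2}$. Writing $\chi^2_i=\chi^2_{i-2}+\chi^2_2$, we obtain
$$\Phi(i,k+2)-\Phi(i-2,k+2)\le\text{const}\cdot E\{\chi^2_2\,\chi^2_{k+2}/(\chi^2_{i-2})^2\}=O(i^{-2}).$$
Thus $i^2f_j\to L$ by (11). The function $t^2\delta\,(r_0+r_\alpha)$ is bounded and tends to $c^2\alpha(2+\alpha)$, so $i^2l_j\to(2+\alpha)L$. Also $\operatorname{tr}A_j\ge2j\lambda/(m+2j-2)$.

Since $\alpha>2a$, there are $\varepsilon>0$ and $j_0\ge1$, not depending on $\lambda$, such that the expression in braces in (15) is at most $-\varepsilon\lambda/j^2$ for all $j\ge j_0$.

Let $\lambda\to\infty$. The law $(\pi_j)$ has mean $m\lambda/2$, and $\pi_j=O(\lambda^{-m/2})$ for each fixed $j$. By Markov's inequality it eventually gives mass at least $1/3$ to $[j_0,m\lambda]$. The terms of (15) with $j\ge j_0$ then sum to at most $-\varepsilon/(3m^2\lambda)$. The remaining terms are $O(\lambda^{1-m/2})=o(1/\lambda)$, because $m\ge5$. So (15) is negative for large $\lambda$. Q.E.D.

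### Proof of Theorem 4

By Lemma 1, the loss of $\hat w(\kappa)$ can be represented as
$$\kappa^2\tau_R+2\kappa(1-\kappa)\,\theta'X+(1-\kappa)^2\|X\|^2 .$$
By (4), $\|X\|^2\to1/(q-1)$ in probability. Since $E\{(\theta'X)^2\mid X\}=\tau_R\|X\|^2/p$, we also have $\theta'X\to0$ in probability. The coefficients of the quadratic thus converge to those of $\kappa^2\tau_R+(1-\kappa)^2/(q-1)$. This limit is strictly convex, with minimizer $1/\{1+(q-1)\tau_R\}$ and the stated minimum. Because $a\to1/(q-1)$, (4) shows that $\kappa_*$ converges to that minimizer. Q.E.D.

### Proof of Theorem 5

Tyler's equation is unchanged when each centered observation is multiplied by a nonzero scalar. We may therefore replace the centered sample by $Z\Sigma^{1/2}$, with $Z$ standard normal.

Neither $\hat w_T$ nor $\hat\tau_R$ depends on the scale of $\hat\Sigma$. So we may normalize the solution $G(\mathbf X)$ for centered data $\mathbf X$ by $\det G(\mathbf X)=\det(\mathbf X'\mathbf X)$. Uniqueness then gives $G(\mathbf XB)=B'G(\mathbf X)B$ for nonsingular $B$.

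The proof of Lemma 1 now applies without centering, with $C_1=I_n$, $m=n$ and $k=n-d+1$. Since $m\ge p+2$, the proofs of Theorems 2 and 3(i) apply as they stand. Q.E.D.
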